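# A FOURTH-ROOT LAW FOR EX-POST MAX-MIN FAIRNESS IN COMMUNICATING MDPs OVER LONG HORIZONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent in a Markov decision process (MDP) collects $K\ge2$ types of bounded rewards for $T$ steps. Under *ex-post* max-min fairness, it is judged by the expectation of its smallest time-average reward. We determine how much must be lost against the *ex-ante* optimum, with no dependence on the numbers of states and actions. Over known MDPs of diameter at most $D$, where $D\ge2$, the worst-case loss is

$$\Theta\big(K^{1/4}\sqrt{D/T}\big)\ \text{ if } T\ge DK^{3/2},\qquad \Theta\big(\min\{1,(D\log K/T)^{1/3}\}\big)\ \text{ if } T\le DK .$$

Between these ranges we determine it up to a factor $O((\log K)^{1/3})$. The upper bounds are attained in polynomial time. Up to logarithms, the fourth-root rate is also attained with only a simulator and a scalar-reward oracle, if $T$ is known. There $D$ is replaced by a bound on the optimal bias spans and on the oracle's total regret. Finally, suppose that $K$ and $T/D$ grow polynomially in $T$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, polynomial-time agents suffer our lower bound even when they are compared with the best ex-post policy.

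## 1 INTRODUCTION

A lottery over policies can treat $K$ parties equally in expectation and still neglect one of them on every run. When a system is run once, the relevant criterion is $\mathbb E[\min_k\bar V_{1:T,k}]$, where $\bar V_{1:T}$ is the realized time-average reward vector. Most algorithms optimize the easier ex-ante criterion $\min_k\mathbb E[\bar V_{1:T,k}]$.

The manuscript *Reinforcement Learning with Ex-Post Max-Min Fairness* (Anonymous), which we call the source paper, shows that the ex-ante value can be approached ex post at a rate free of the size of the state space. Given a scalar-reward oracle with error $D_{\rm lin}/T^\beta$, its Online-ReOpt algorithm has regret $O(\sqrt{\log K}/T^{1/3}+D_{\rm lin}/T^{\beta/3})$. Even an exact oracle therefore gives only $T^{-1/3}$, and the paper asks for a better exponent. Behind this lies a more basic question: what does ex-post fairness actually cost?

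We answer this question for communicating MDPs.

1. **An oracle-based algorithm.** Halving-ReOpt has regret $\tilde O(K^{1/4}\sqrt{H/T})$, where $H$ bounds the oracle's total regret and the optimal bias spans (Theorem 1). It needs a simulator and the horizon.
2. **A model-based algorithm without logarithms.** In a known MDP of diameter $D$, Bounce reproduces any stationary ex-ante reward vector on a single trajectory, with expected $\ell_\infty$ error at most $33K^{1/4}\sqrt{D/T}$ (Theorem 2). It does not need the horizon.
3. **A lower bound for all policies.** The fourth root is necessary when $T\ge DK^{3/2}$. For shorter horizons with $T\ge D$, the rate $(D/T)^{1/3}$ cannot be improved (Theorem 3).
4. **A computational lower bound.** When $K$ and $T/D$ are polynomial in $T$, replacing the ex-ante benchmark by the true ex-post optimum does not help efficient algorithms, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 4).

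These results concern control with access to the model or a simulator. We do not bound the cost of learning an unknown MDP along the trajectory.

## 2 RELATED WORKS

Zahavy et al. (2021) reduce ex-ante concave objectives to scalar rewards, and we use their scheme as a subroutine. Mutti et al. (2023) study how such objectives differ from their finite-trial versions. The closest results to ours are those of the source paper and Cheung (2019). For unknown communicating MDPs, Cheung obtains ex-post rates of $T^{-1/2}$ for smooth objectives and $T^{-1/3}$ for non-smooth ones. Yu et al. (2026) obtain square-root regret for learning tabular average-reward constrained MDPs. These learning bounds depend on the size of the state space. To our knowledge, the fourth-root law and the hardness result are new.

Without recurrence assumptions, Peng et al. (2025) approximate the ex-post optimum in time exponential in $K$. Rohwedder & Zenklusen (2026) give multiplicative approximations for submodular objectives, and Carlson et al. (2026) prove multiplicative hardness for paths with vector costs.

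Several of our tools have antecedents.

- Halving-ReOpt is a re-solving method, as in Jasin & Kumar (2012) and Bumpensanti & Wang (2020). Its analysis uses Maurey's sampling argument (Pisier, 1981), chaining by magnitude as in Haviv & Regev (2016), offset symmetrization (Liang et al., 2015), and a dyadic martingale decomposition like that of Peligrad & Utev (2005).
- Bounce borrows its dynamics from piecewise deterministic samplers (Bouchard-Côté et al., 2018; Michel et al., 2020). Balancing vectors by controlling the law of their running sum appears in Alweiss et al. (2021) and Liu et al. (2022). Smirnov & Vershynin (2026) use Fisher information to confine a symmetric random walk to a cube. Our increments come from a Markov chain that need not mix.
- The lower bounds are related to those for approximate Carathéodory (Mirrokni et al., 2017) and for discrepancy minimization (Charikar et al., 2011).

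## 3 MODEL

**Set up.** The state and action sets are finite. Action $a$ at state $s$ produces a next state with law $p(\cdot|s,a)$ and a reward vector $U(s,a)\in[-1,1]^K$ with mean $v(s,a)$. The two may be correlated. Throughout, $K\ge2$, $\Delta^K$ is the probability simplex, and $c,C>0$ are absolute constants that may change from line to line.

**Dynamics.** At time $t$ the agent sees $s_t$, plays $a_t$ and receives $V_t$. Policies may be randomized and history dependent. The MDP has *diameter at most* $D\ge1$ if every state can be reached from every other in expected time at most $D$.

**Objective.** Let $\bar V_{1:T}=\frac1T\sum_{t\le T}V_t$ and $g_{\min}(u)=\min_ku_k$. The ex-post optimum is $\mathrm{OPT}_T=\sup_\pi\mathbb E[g_{\min}(\bar V_{1:T})]$.

### 3.1 REGRET

Let $\mathcal X$ be the set of distributions $x$ on state-action pairs with $\sum_ax(s,a)=\sum_{s',a'}p(s|s',a')x(s',a')$ for all $s$. Write $v(x)=\sum_{s,a}x(s,a)v(s,a)$ and $h(\vartheta)=\max_{x\in\mathcal X}\vartheta^\top v(x)$. We use the benchmark and regret of the source paper:

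$$\mathrm{opt}=\max_{x\in\mathcal X}g_{\min}(v(x))=\min_{\vartheta\in\Delta^K}h(\vartheta),\qquad \mathrm{Reg}(T)=\mathrm{opt}-\mathbb E[g_{\min}(\bar V_{1:T})].$$

An oracle $\Lambda$ maps a scalarization $\vartheta$ to a policy.

**Assumption 1.** *There is $H\ge1$ such that, for every $\vartheta\in\Delta^K$, every initial state and every $n$:*

*(a) the policy $\Lambda(\vartheta)$ satisfies $\mathbb E\sum_{t\le n}\vartheta^\top V_t\ge nh(\vartheta)-H$;*

*(b) every policy satisfies $\mathbb E\sum_{t\le n}\vartheta^\top V_t\le nh(\vartheta)+H$.*

Part (a) is the source paper's assumption with $\beta=1$. Part (b) is additional. In a weakly communicating MDP, the Bellman equation gives both parts if $H$ bounds the optimal bias spans and $\Lambda$ returns a greedy policy. With diameter at most $D$, one can take $H=2D$ (Bartlett & Tewari, 2009).

Under Assumption 1, the minimax theorem places the $T$-step ex-ante optimum within $H/T$ of $\mathrm{opt}$. In particular, $\mathrm{OPT}_T\le\mathrm{opt}+H/T$.

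### 3.2 WHERE THE FOURTH ROOT COMES FROM

The following calculation is informal. Appendix C makes it rigorous.

Take $n\approx K$ arms with mutually orthogonal $\pm1$ reward vectors, and suppose that fairness requires about $T/n$ steps at each arm. An arm pays its vector times a random sign, which persists for about $\ell$ steps. Changing the arm or the sign deliberately costs $D$.

Each arm ends with a signed surplus of order $\sqrt{\ell T/n}$. Left alone, these surpluses cost about $\sqrt{\ell T}$ in the worst coordinate. Removing them takes about $\sqrt{nT/\ell}$ interventions. At $\ell=D\sqrt n$, both options cost $n^{1/4}\sqrt{DT}$.

## 4 HALVING-REOPT ALGORITHM

The algorithm runs in episodes, each using about half of the remaining time. An episode consists of blocks of $L$ steps. Every block solves an ex-ante problem, shifted by the rewards collected before the episode.

**Algorithm 1** Halving-ReOpt

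1. Inputs: oracle $\Lambda$, a simulator, horizon $T$, and a power of two $L$.
2. Set $r=0\in\mathbb R^K$ and $N=T$.
3. While $N\ge2L$:
   - Set $o=r/N$ and $n=L\lfloor N/(2L)\rfloor$.
   - Repeat $n/L$ times: at the current state $s$, run the policy $\mathrm{ExAnte}(s,o)$ for $L$ steps.
   - Add the rewards of these $n$ steps to $r$, and subtract $n$ from $N$.
4. Act arbitrarily in the last $N$ steps.

**The subroutine.** $\mathrm{ExAnte}(s,o)$ sets $o'_k=\min\{o_k-g_{\min}(o),2\}$ and runs $M=\lceil8L^2\log K\rceil$ rounds of multiplicative weights over the $K$ types. In round $i$, with weights $\vartheta_i$, it simulates $\pi_i=\Lambda(\vartheta_i)$ for $L$ steps from $s$. It observes the total reward $X_i$ and uses the loss vector $o'+X_i/L$. It returns one of $\pi_1,\dots,\pi_M$ uniformly at random.

### 4.1 THEORETICAL GUARANTEES

**Theorem 1.** *Let Assumption 1 hold, and put $\iota=\log(2KT)$. Halving-ReOpt uses $O(TL\log K)$ oracle calls and simulated blocks, and*

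$$\mathrm{Reg}(T)\le C\iota\,\frac HL+C\iota^{7/2}\,\frac{\sqrt K\,L}{T}.\tag{1}$$

*Choosing $L$ to balance the two terms gives $\mathrm{Reg}(T)\le C\iota^{9/4}K^{1/4}\sqrt{H/T}$.*

Theorem 1 is proved in Appendix A. The first term in (1) pays for restarts. The second pays for the fluctuations that later episodes cannot repair.

The key is Assumption 1(b), which makes the forecast shortfall over any interval nonnegative, up to $H$, for every scalarization. Nonnegative linear functionals on the simplex obey a uniform multiplicative Chernoff bound whose additive term is $\tilde O(\sqrt K)$, where a union bound over a net would give $\tilde O(K)$. We apply this bound at every dyadic time scale.

The proof uses Assumption 1 only for $n\le L$. Suppose that both parts hold with $D_{\rm lin}n^{1-\beta}$ in place of $H$, where $D_{\rm lin}\ge1$ and $0<\beta\le1$. Then (1) gives regret $\tilde O\big(D_{\rm lin}^{1/(1+\beta)}(\sqrt K/T)^{\beta/(1+\beta)}\big)$. This improves the exponent $\beta/3$, at the price of part (b), a simulator, a known horizon and polynomial dependence on $K$.

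For large $K$ we use the known cube-root rate, in the following form.

**Proposition 1.** *Under Assumption 1, running $\mathrm{ExAnte}(\cdot,0)$ in blocks of a suitable length gives $\mathrm{Reg}(T)\le10(H\log K/T)^{1/3}$.*

### 4.2 AN OFFLINE VARIANT WITHOUT LOGARITHMS

If the model is known and the diameter is finite, one ex-ante solution computed in advance is enough. Fix $x\in\mathcal X$. For a pair $z=(s,a)$ in the support of $x$, let $f(z)=v(z)-v(x)$.

The agent follows the stationary policy of $x$ and tracks its imbalance by a particle $Y\in\mathbb R^K$. It occasionally relocates, so that the law of $Y$ stays fixed.

**The density.** Let $y_0=1-1/(2K)$. Let $\psi$ be the even $C^1$ function that equals $1-y^2$ on $[-y_0,y_0]$ and is a decaying exponential on each side of this interval. For a width $R\ge1$, let $\varphi_R$ be the density proportional to $\prod_k\psi(y_k/R)^2$, and let $w=\nabla\log\varphi_R$.

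**The particle process.** The pair $(Y,Z)$ evolves in continuous time. The position $Y$ moves with velocity $f(Z)$. At rate $(-f(Z)^\top w(Y))_+$, the pair $Z$ jumps to a new pair $z$, drawn with probability proportional to $x(z)\,(f(z)^\top w(Y))_+$.

Let $\sigma\ge1$ be an almost sure bound on $\|U(s,a)\|_2$. The value $\sigma=\sqrt K$ is always valid.

**Algorithm 2** Bounce

1. Inputs: the model, $D$, $\sigma$ and $x\in\mathcal X$. Draw $Z\sim x$.
2. For episode $j=0,1,\dots$, set $R_j=2\sqrt{\sigma D2^j}$ and draw a fresh $Y\sim\varphi_{R_j}$. Then repeat $2^j$ times:
   - Advance the particle process internally for one unit of time. Let $Z=(s,a)$ be the result.
   - If the agent is not at $s$, travel there by a policy of least expected travel time.
   - Play $a$ and observe the next state $s'$. Call this a *work step*.
   - Draw $a'$ with probability proportional to $x(s',a')$, and set $Z=(s',a')$.

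**Theorem 2.** *In a known MDP of diameter at most $D$, for every $x\in\mathcal X$ and every $T$, Bounce runs in expected time polynomial in $T$ and the size of the input, and*

$$\mathbb E\|\bar V_{1:T}-v(x)\|_\infty\le33\sqrt{\sigma D/T}.$$

*In particular, an ex-ante optimal $x$ gives $\mathrm{Reg}(T)\le33K^{1/4}\sqrt{D/T}$.*

Theorem 2 is proved in Appendix B. It controls the whole reward vector, so it applies to every $\ell_\infty$-Lipschitz utility, concave or not. If each step affects at most $d$ reward types, the bound is $33d^{1/4}\sqrt{D/T}$, regardless of $K$.

## 5 LOWER BOUNDS

Write $\tau=T/D$ and

$$\varepsilon_*=\min\left\{1,\ \frac{K^{1/4}}{\sqrt\tau},\ \left(\frac{\log(2+K\tau^{-2/3})}{\tau}\right)^{1/3}\right\}.$$

**Theorem 3.** *For all $K\ge2$, $D\ge2$ and $T\ge1$, there is an MDP with diameter at most $D$ and deterministic rewards in which every policy has $\mathrm{Reg}(T)\ge c\,\varepsilon_*$.*

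Theorem 2 and Proposition 1 give the upper bound $C\min\{1,K^{1/4}\tau^{-1/2},(\log K/\tau)^{1/3}\}$. Comparing the two expressions gives our main conclusion.

**Corollary 1.** *Let $D\ge2$. The worst case of $\mathrm{opt}-\mathrm{OPT}_T$ over MDPs with $K$ reward types and diameter at most $D$ is*

- *$\Theta(K^{1/4}\sqrt{D/T})$ if $T\ge DK^{3/2}$;*
- *$\Theta(\min\{1,(D\log K/T)^{1/3}\})$ if $T\le DK$;*
- *between $c\,\varepsilon_*$ and $C\varepsilon_*(\log K)^{1/3}$ in all cases.*

Theorem 3 leaves open whether an efficient agent could come much closer to $\mathrm{OPT}_T$ itself. Our last result rules this out.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix $\kappa\in(0,1)$. Let $K(T)$ and $D(T)$ be integers, computable in time polynomial in $T$, with $T^\kappa\le K\le T^{1/\kappa}$ and $2\le D\le T^{1-\kappa}$ for large $T$. Suppose that a randomized agent is given the model, runs in time polynomial in $T$ and the model size, and achieves*

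$$\mathbb E[g_{\min}(\bar V_{1:T})]\ge\mathrm{OPT}_T-c\,\varepsilon_*$$

*on all MDPs with $K(T)$ reward types and diameter at most $D(T)$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

Both theorems are proved in Appendix C. We do not know the exact logarithmic factor near $T=DK^{3/2}$, or whether the logarithms in Theorem 1 are needed.

## REFERENCES

Anonymous. Reinforcement learning with ex-post max-min fairness. Manuscript under double-blind review.

R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

P. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.

A. Bouchard-Côté, S. Vollmer, and A. Doucet. The bouncy particle sampler. *JASA*, 2018.

P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 2020.

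C. Carlson, Y. Makarychev, and R. Mosenzon. Hardness of approximation for shortest path with vector costs. *SODA*, 2026.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.

W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466, 2019.

U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.

S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 2012.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

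Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.

M. Michel, A. Durmus, and S. Sénécal. Forward event-chain Monte Carlo. *Journal of Computational and Graphical Statistics*, 2020.

V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. *ICML*, 2017.

M. Mutti, R. De Santi, P. De Bartolomeis, and M. Restelli. Convex reinforcement learning in finite trials. *JMLR*, 2023.

M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Annals of Probability*, 2005.

N. Peng, M. Tian, and B. Fain. Multi-objective reinforcement learning with nonlinear preferences: Provable approximation for maximizing expected scalarized return. *AAMAS*, 2025.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

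R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

G. Smirnov and R. Vershynin. Discrepancy and Fisher information. Preprint, 2026.

K. Yu, S. Bae, and D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.

T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. arXiv:2106.00661, 2021.

## A ANALYSIS OF HALVING-REOPT

We use two lemmas, proved in Sections A.1 and A.2.

**Lemma 1.** *Let $X$ be the total reward from running $\mathrm{ExAnte}(s,o)$ for $L$ steps from $s$. With the expectation including the randomness of the subroutine,*

$$g_{\min}(o+\mathbb EX/L)\ge\min_{\vartheta\in\Delta^K}\{\vartheta^\top o+h(\vartheta)\}-2H/L.$$

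**Lemma 2.** *Let $\xi_1,\dots,\xi_q\in[-1,1]^d$ be adapted to a filtration $(\mathcal F_t)$. Let $\Theta\subseteq\Delta^d$ be fixed, and suppose that almost surely $\theta^\top\xi_t\ge0$ for all $t$ and all $\theta\in\Theta$. For $0<\alpha\le1$,*

$$\mathbb E\sup_{\theta\in\Theta}\sum_{t=1}^q\theta^\top\big(\xi_t-(1+\alpha)\mathbb E[\xi_t|\mathcal F_{t-1}]\big)\le\frac{C\sqrt d\,\log^{3/2}(2dq)}{\alpha}.$$

**Proof of Theorem 1.** Regret is at most 2, so we may assume $H\le L\le T$. Define the potential

$$\Phi(r,N)=\min_{\vartheta\in\Delta^K}\{\vartheta^\top r+Nh(\vartheta)\}.$$

Fix an episode, with values $r,N,n$, and condition on its past. Write $\Phi=\Phi(r,N)$ and

$$\Gamma(\vartheta)=\big(\vartheta^\top r+Nh(\vartheta)-\Phi\big)/N\ \ge0.$$

Let $X$ be the total reward of the episode. We claim that there is a random variable $W$ such that

$$nh(\vartheta)-\vartheta^\top X\le2n\Gamma(\vartheta)+W\quad\text{for all }\vartheta\in\Delta^K,\qquad \mathbb EW\le C\iota\Big(\frac{Hn}L+\sqrt KL\,\iota^{3/2}\Big).\tag{2}$$

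Assume this for now. Since $2n\le N$, every $\vartheta$ satisfies

$$\vartheta^\top(r+X)+(N-n)h(\vartheta)\ge\Phi+(N-2n)\Gamma(\vartheta)-W\ge\Phi-W.$$

So the potential falls by at most $W$. It starts at $T\cdot\mathrm{opt}$. When the loop ends we have $N<2L$, so $Tg_{\min}(\bar V_{1:T})\ge\Phi(r,N)-4L$. There are $O(\iota)$ episodes, because $n\ge N/4$. Summing (2) over them gives (1).

It remains to prove (2). Let $\ell_0\in[H,2H)$ be a power of two. For each $\ell\in\{\ell_0,2\ell_0,\dots,L\}$, divide the episode into consecutive intervals of length $\ell$. For such an interval $I$, let $\hat X_I$ be the conditional expectation of its total reward, given the real trajectory up to its first state. Put

$$B_\ell(\vartheta)=nh(\vartheta)-\vartheta^\top\sum_{|I|=\ell}\hat X_I.$$

*The largest scale.* Intervals of length $L$ are blocks. Lemma 1 gives $\vartheta^\top(r/N+\hat X_I/L)\ge\Phi/N-2H/L$. Hence

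$$B_L(\vartheta)\le n\Gamma(\vartheta)+2Hn/L.\tag{3}$$

*From one scale to the next.* Let $\ell_0\le\ell\le L/2$. For $|I|=\ell$, define vectors in $\mathbb R^{K+2}$ by

$$\theta(\vartheta)=\Big(\frac\vartheta2,\frac{1+h(\vartheta)}4,\frac{1-h(\vartheta)}4\Big),\qquad \chi_I=\big(H\mathbf 1-2\hat X_I,\ H+2\ell,\ H-2\ell\big).$$

Then $\theta(\vartheta)\in\Delta^{K+2}$ and $\|\chi_I\|_\infty\le3\ell$. Given the trajectory so far, the continuation of the algorithm is a policy. So Assumption 1(b) gives

$$\theta(\vartheta)^\top\chi_I=\ell h(\vartheta)+H-\vartheta^\top\hat X_I\ge0 .$$

For each interval $J$ of length $2\ell$, with halves $I$ and $I'$, let $\xi_J=(\chi_I+\chi_{I'})/(6\ell)$. This vector is determined by the end of $J$. The conditional expectation of $\hat X_I+\hat X_{I'}$ at the start of $J$ is $\hat X_J$. Lemma 2 with $\alpha_\ell=\ell/(2L)$ therefore gives, for all $\vartheta$,

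$$B_\ell(\vartheta)+\frac{Hn}\ell\le(1+\alpha_\ell)\Big(B_{2\ell}(\vartheta)+\frac{Hn}\ell\Big)+W_\ell,\qquad\mathbb EW_\ell\le C\sqrt KL\,\iota^{3/2}.$$

Equivalently,

$$B_\ell(\vartheta)\le(1+\alpha_\ell)B_{2\ell}(\vartheta)+\frac{Hn}{2L}+W_\ell.\tag{4}$$

*The smallest scale.* Let $W_0=\|X-\sum_{|I|=\ell_0}\hat X_I\|_\infty$. By the Azuma–Hoeffding bound,

$$nh(\vartheta)-\vartheta^\top X\le B_{\ell_0}(\vartheta)+W_0,\qquad\mathbb EW_0\le\sqrt{2n\ell_0\log(2K)}\le\frac{Hn}L+L\log(2K).\tag{5}$$

There are $O(\iota)$ scales, and $\prod_\ell(1+\alpha_\ell)\le e^{1/2}<2$. The right side of (3) is nonnegative. Iterating (4) and combining it with (3) and (5) proves (2). ∎

**Proof of Proposition 1.** Run $\lfloor T/L\rfloor$ blocks with $o=0$. Lemma 1 holds for every integer $L$, so each coordinate of each block has conditional mean at least $L\cdot\mathrm{opt}-2H$. The Azuma–Hoeffding bound gives

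$$\mathrm{Reg}(T)\le2H/L+\sqrt{2L\log K/T}+2L/T.$$

We may assume $\varepsilon=(H\log K/T)^{1/3}\le1$. Taking $L=\lceil H/\varepsilon\rceil$ bounds the right side by $10\varepsilon$. ∎

### A.1 PROVING LEMMA 1

The losses lie in $[-1,3]$. Multiplicative weights with the standard learning rate then has average regret at most $\sqrt{8\log K/M}\le1/L$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Also $\mathbb EX=\frac1M\sum_i\mathbb EX_i$. By Assumption 1(a), for every $k$,

$$o'_k+\frac{\mathbb EX_k}L\ge\frac1M\sum_i\mathbb E\Big[\vartheta_i^\top\Big(o'+\frac{X_i}L\Big)\Big]-\frac1L\ge\min_\vartheta\{\vartheta^\top o'+h(\vartheta)\}-\frac{2H}L.$$

By the minimax theorem, the last minimum equals $\max_{x\in\mathcal X}g_{\min}(o'+v(x))$. Finally, $g_{\min}(o'+u)=g_{\min}(o+u)-g_{\min}(o)$ for all $u\in[-1,1]^K$. So we may replace $o'$ by $o$ on both sides. ∎

### A.2 PROVING LEMMA 2

Given $\mathcal F_q$, draw $\xi'_1,\dots,\xi'_q$ independently, where $\xi'_t$ has the law of $\xi_t$ given $\mathcal F_{t-1}$. Then $\xi_t$ and $\xi'_t$ are i.i.d. given $\mathcal F_{t-1}$ and $\xi'_1,\dots,\xi'_{t-1}$. Write $y_t=\theta^\top\xi_t\ge0$ and $y'_t=\theta^\top\xi'_t\ge0$. By Jensen's inequality it suffices to bound $\mathbb E\sup_\theta\sum_t(y_t-(1+\alpha)y'_t)$. With $a=\alpha/(12(2+\alpha))$,

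$$y_t-(1+\alpha)y'_t=\tfrac{2+\alpha}2\big[y_t-y'_t-12a(y_t+y'_t)\big].\tag{6}$$

*Approximation.* Let $\gamma_j=2^{-j}$ for $0\le j\le J=\lceil\log_2q\rceil$. Put $k_j=\lceil2\log(8q)/\gamma_j^2\rceil$, and let $\mathcal N_j$ be the set of points of $\Delta^d$ whose coordinates are multiples of $1/k_j$. With $\lambda=\log(2dq)$,

$$\log|\mathcal N_j|\le\min\{k_j\log d,\ d\log(k_j+1)\}\le C\min\{\lambda^2/\gamma_j^2,\ d\lambda\}.\tag{7}$$

Fix $\theta$ and the $2q$ realized vectors. Average $k_j$ basis vectors sampled from $\theta$. By Hoeffding's inequality, some $\theta_j\in\mathcal N_j$ satisfies $|(\theta_j-\theta)^\top\xi|\le\gamma_j$ at all $2q$ vectors $\xi$.

Put $F_j(\xi)=(\theta_j^\top\xi-2\gamma_j)_+$ and $G_j=F_j-F_{j-1}$. Then $F_0=0$. At a realized vector, with $y=\theta^\top\xi\ge0$,

$$y-3\gamma_j\le F_j\le(y-\gamma_j)_+,\qquad|G_j|\le6\gamma_j\mathbf 1\{y>\gamma_j\},\qquad\sum_{j\ge1}|G_j|\le12y.\tag{8}$$

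Clip $G_j$ to $[-6\gamma_j,6\gamma_j]$. This changes none of its realized values. The clipped function belongs to a class $\mathcal G_j$ that does not depend on the data and has size at most $|\mathcal N_j||\mathcal N_{j-1}|$.

*One level.* For fixed $G\in\mathcal G_j$, the variable $Z_t=G(\xi_t)-G(\xi'_t)$ is conditionally symmetric. Since $\cosh u\le e^{u^2/2}$, we have $\mathbb E\exp\sum_t(\mu Z_t-\mu^2Z_t^2/2)\le1$ for every $\mu$. Also $Z_t^2\le12\gamma_j(|G(\xi_t)|+|G(\xi'_t)|)$. Taking $\mu=a/(6\gamma_j)$ gives

$$\mathbb E\max_{G\in\mathcal G_j}\sum_t\big[Z_t-a|G(\xi_t)|-a|G(\xi'_t)|\big]\le\frac{6\gamma_j\log|\mathcal G_j|}a.\tag{9}$$

*Summation.* By (8), we have $y_t-y'_t\le3\gamma_J+\sum_{j\ge1}(G_j(\xi_t)-G_j(\xi'_t))$. Combining this with (7)–(9),

$$\mathbb E\sup_\theta\sum_t\big[y_t-y'_t-12a(y_t+y'_t)\big]\le3+\frac Ca\sum_j\min\Big\{\frac{\lambda^2}{\gamma_j},\ d\lambda\gamma_j\Big\}\le\frac{C\sqrt d\,\lambda^{3/2}}\alpha.$$

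The last sum consists of two geometric series that meet at $\gamma=\sqrt{\lambda/d}$. Now (6) completes the proof. ∎

## B ANALYSIS OF BOUNCE

We use two lemmas, proved in Sections B.1 and B.2.

**Lemma 3.** *If $Y\sim\varphi_R$, then $\mathbb E\|Y\|_\infty\le R$. The coordinates of $w(Y)$ are independent and symmetric, with $\mathbb Ew_k(Y)^2\le10/R^2$ and $|w_k|\le8K/R$.*

**Lemma 4.** *The particle process preserves the law $\varphi_R\otimes x$.*

**Proof of Theorem 2.** The flow equations defining $\mathcal X$ say that the last two operations in the loop preserve the law $x$ of $Z$. Given $Z$, these operations are independent of $Y$. With Lemma 4, it follows that $(Y,Z)\sim\varphi_{R_j}\otimes x$ throughout episode $j$.

We have $\sum_zx(z)\|f(z)\|_2^2\le\sigma^2$. So by Lemma 3, the expected number of jumps in one iteration is

$$\tfrac12\mathbb E|f(Z)^\top w(Y)|\le\frac{\sqrt{10}\,\sigma}{2R_j}\le\frac{2\sigma}{R_j}.$$

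Continue the algorithm until it has made $T$ work steps, and let $z_1,\dots,z_T$ be the pairs played at those steps. Let $B$ count the iterations that contain a jump, and let $N$ count the travel steps. Travel occurs only in the first iteration or after a jump. With sums over all $j$ such that $2^j\le T$,

$$\mathbb EB\le\sum_j\frac{2^{j+1}\sigma}{R_j},\qquad\mathbb EN\le D(1+\mathbb EB).$$

If iteration $i$ has no jump, the particle moves by exactly $f(z_i)$. Otherwise its displacement differs from $f(z_i)$ by at most 2 in each coordinate. Telescoping within each episode gives

$$\mathbb E\Big\|\sum_{i\le T}f(z_i)\Big\|_\infty\le\sum_j2R_j+2\,\mathbb EB.$$

The first $T$ real steps arise from the first $T$ work steps by replacing at most $N$ of them with travel steps. Hence

$$\mathbb E\Big\|\sum_{t\le T}\big(v(s_t,a_t)-v(x)\big)\Big\|_\infty\le2D+\sum_j\Big(2R_j+\frac{8D\sigma2^j}{R_j}\Big)\le2D+27.4\sqrt{\sigma DT}.$$

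It remains to bound the reward noise $\nu_t=V_t-v(s_t,a_t)$. Since $\|U\|_4^4\le\|U\|_2^2\le\sigma^2$, we have $\|\nu_t\|_4\le2\sqrt\sigma$. Martingale differences in $\ell_4$ satisfy $\mathbb E\|\sum_t\nu_t\|_4^2\le3\sum_t\mathbb E\|\nu_t\|_4^2$ (Pinelis, 1994). Thus $\mathbb E\|\sum_t\nu_t\|_\infty\le\sqrt{12\sigma T}$.

If $D\le T$, these terms add up to at most $33\sqrt{\sigma DT}$. If $D>T$, the theorem is trivial.

For the running time, the travel policies and an optimal $x$ are found by linear programming. The jump rate is at most $16K^2$, so the particle can be simulated by thinning a Poisson clock of that rate. The branching probabilities at a tick are Lipschitz in $Y$, with a constant at most exponential in the input size. Polynomially many bits of precision therefore suffice to make the change in the law of the trajectory negligible. ∎

### B.1 PROVING LEMMA 3

By scaling, take $R=1$. Put $\psi_0=1-y_0^2\in[1/(2K),1/K]$. For $y>y_0$ we have $\psi(y)=\psi_0\exp(-2y_0(y-y_0)/\psi_0)$. Independence and symmetry are immediate, and $|w_k|=2|\psi'/\psi|\le4y_0/\psi_0\le8K$.

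The exponential lies above its tangent at $y_0$, and the parabola lies below that tangent. So $\psi\ge(1-y^2)_+$ and $\int\psi^2\ge16/15$. Also

$$\int_{y_0}^\infty\psi'^2=y_0\psi_0\le\int_{y_0}^14y^2\,dy,$$

so $\int\psi'^2\le8/3$. It follows that $\mathbb Ew_k^2=4\int\psi'^2/\int\psi^2\le10$.

Finally, integrating the tails gives $\mathbb E(|Y_k|-y_0)_+\le\psi_0^4/(8y_0^2)\le1/(2K^4)$. Therefore $\mathbb E\|Y\|_\infty\le y_0+1/(2K^3)\le1$. ∎

### B.2 PROVING LEMMA 4

Write $\bar\rho(y,z)=\varphi_R(y)x(z)$. Let $\lambda(y,z)$ be the jump rate and $q_y$ the law of the destination of a jump. For a density $\rho$, the flux of jumps into $(y,z)$ is

$$(\mathcal J\rho)(y,z)=q_y(z)\sum_{z'}\lambda(y,z')\rho(y,z').$$

Since $\sum_zx(z)f(z)=0$, the positive and negative parts of $f(z)^\top w(y)$ have the same $x$-average. Hence $(\mathcal J\bar\rho)(y,z)=\bar\rho(y,z)(f(z)^\top w(y))_+$.

Fix $(y,z)$. Write $f=f(z)$ and $e_u=\exp(-\int_0^u\lambda(y-u'f,z)\,du')$. The derivative of $e_u\bar\rho(y-uf,z)$ in $u$ is $-e_u(\mathcal J\bar\rho)(y-uf,z)$. Therefore

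$$\bar\rho(y,z)=e_t\,\bar\rho(y-tf,z)+\int_0^te_u\,(\mathcal J\bar\rho)(y-uf,z)\,du.\tag{10}$$

Start the process from $\bar\rho$, and let $\rho^{(i)}_t$ be its density at time $t$ on the event of at most $i$ jumps. Put $\rho^{(-1)}=0$. Conditioning on the last jump gives

$$\rho^{(i)}_t(y,z)=e_t\,\bar\rho(y-tf,z)+\int_0^te_u\,(\mathcal J\rho^{(i-1)}_{t-u})(y-uf,z)\,du.$$

By (10) and induction, $\rho_t^{(i)}\le\bar\rho$. The rates are bounded, so $\rho^{(i)}_t$ increases to a probability density. That density must be $\bar\rho$. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 THE CONSTRUCTION

For integers $r,b\ge1$, put

$$n=\lfloor rb/2\rfloor,\qquad\eta=\frac1{4\lceil\sqrt b\,\rceil},\qquad\ell=\frac D{2\eta}.$$

We begin with a standard embedding of Kashin type.

**Lemma 5.** *One can sample a family $\mathcal E\subseteq\{\pm1\}^{rb}$, closed under negation and of size at most $1024\,b\,2^r$, such that with probability at least $3/4$,*

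$$\max_{\xi\in\mathcal E}\xi^\top z\ge\eta\|z\|_1\quad\text{for all }z\in\mathbb R^{rb}.\tag{11}$$

*Proof.* Draw $\zeta_1,\dots,\zeta_M$ uniformly from $\{\pm1\}^b$, with $M=1024b$. Symmetrization and contraction give

$$\mathbb E\sup_{\|y\|_2\le1}\Big(\mathbb E|\zeta_1^\top y|-\frac1M\sum_i|\zeta_i^\top y|\Big)\le2\sqrt{b/M}=\frac1{16}.$$

The supremum is nonnegative, so it is at most $1/4$ with probability at least $3/4$. Khintchine's inequality gives $\mathbb E|\zeta_1^\top y|\ge\|y\|_2/\sqrt3$. On this event, $\frac1M\sum_i|\zeta_i^\top y|\ge\|y\|_2/4\ge\eta\|y\|_1$ for all $y$.

Let $\mathcal E$ consist of all vectors $(\pm\zeta_i,\dots,\pm\zeta_i)$ with $r$ free signs. Summing the last inequality over the $r$ blocks of $z$ proves (11). ∎

An *arm system* consists of at most $n$ vectors $u_a\in\mathbb R^n$ with $\|u_a\|_1\le1$. It defines an MDP whose states are pairs $(a,\omega)$ with $\omega=\pm1$. The initial state is arbitrary. Each action has a *signal* in $\mathbb R^{2n}\subseteq\mathbb R^{rb}$ and a *fee*.

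| Action at $(a,\omega)$ | Signal | Fee | Transition |
|---|---|---|---|
| stay | $\frac12(u_a,\omega e_a)$ | $0$ | $\omega$ flips with probability $1/(2\ell)$ |
| move to $s'$ | $0$ | $1$ | to $s'$ with probability $1/D$, otherwise none |
| patch by $y\in\{0,\pm e_1,\dots,\pm e_n\}$ | $\frac12(0,y)$ | $\eta$ | none |

The reward of type $\xi\in\mathcal E$ is $\xi^\top(\text{signal})-\text{fee}$, which lies in $[-1,1]$. We repeat types to obtain exactly $K$. The diameter is at most $D$. If $\Sigma$ is the total signal, the loss is

$$\mathcal L:=-Tg_{\min}(\bar V_{1:T})=\text{total fee}+\max_{\xi\in\mathcal E}\xi^\top\Sigma.$$

Call the system *$(P,\delta)$-spread* if every nonnegative vector $t=(t_a)$ satisfies

$$\Big\|\sum_at_au_a\Big\|_1\le\delta\|t\|_1\quad\Longrightarrow\quad\sum_a\min\{t_a,\|t\|_1/P\}\ge\|t\|_1/4.$$

The next three lemmas are proved in Section C.3.

**Lemma 6.** *Suppose that (11) holds and the system is $(P,\delta)$-spread, with $P\ge500$, $\delta\le1$ and $T\ge\ell P/\delta^2$. Then every policy has $\mathbb E\mathcal L\ge\eta\sqrt{\ell PT}/200$.*

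**Lemma 7.** *Suppose that the vectors of some $m$ distinct arms sum to zero, with $m\ge1/\eta$ and $T\ge36\ell m$. Then some policy has $\mathbb E\mathcal L\le10\eta\sqrt{\ell mT}$.*

**Lemma 8.** *For each $C_0\ge1$ there is $c_0>0$ such that, whenever $K$ and $\tau$ exceed a constant depending on $C_0$, one can choose $r,b$ with*

$$1024\,b\,2^r\le K,\qquad T\ge C_0\ell n,\qquad n\ge c_0\min\{K,\tau^{2/3}\},\qquad\eta\sqrt{\ell n/T}\ge c_0\varepsilon_*.$$

### C.2 PROOFS OF THEOREMS 3 AND 4

**Proof of Theorem 3.** First let $K$ and $\tau$ exceed a large constant. Apply Lemma 8 with $C_0=4$, so that $n\ge500$, and fix a family satisfying (11). Take $u_a=(e_a-\mathbf 1/n)/2$ for $a=1,\dots,n$. For $t\in\Delta^n$,

$$\sum_a\min\{t_a,1/n\}=1-\Big\|\sum_at_au_a\Big\|_1,$$

so the system is $(n,1/2)$-spread. The uniform distribution on states, with the action *stay*, belongs to $\mathcal X$ and has mean reward zero. Thus $\mathrm{opt}\ge0$, and Lemma 6 gives $\mathrm{Reg}(T)\ge c\,\varepsilon_*$.

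If $K$ or $\tau$ is bounded, it suffices to prove $\mathrm{Reg}(T)\ge c\min\{1,\tau^{-1/2}\}$. Use an uncontrolled sign $\omega_t$ that flips with probability $1/D$, with rewards $(\omega_t,-\omega_t)$. Then $\mathrm{opt}=0$ and $\mathrm{Reg}(T)=\mathbb E|S|/T$, where $S=\sum_t\omega_t$.

Put $\rho=1-2/D\ge0$. We have $\mathbb E\omega_i\omega_j=\rho^{|i-j|}$, so $\mathbb ES^2\ge cT\min\{T,D\}$. For $i\le j\le k\le l$ we have $\mathbb E\omega_i\omega_j\omega_k\omega_l=\rho^{j-i}\rho^{l-k}$, so $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality gives $\mathbb E|S|\ge\sqrt{\mathbb ES^2/3}$, as required. ∎

**Proof of Theorem 4.** We use the following consequence of the PCP and parallel repetition theorems (Raz, 1998; Feige, 1998). For every $\gamma>0$ there is an integer $q$ for which this Label Cover problem is NP-hard.

- The input is a biregular bipartite graph $(A,B,E)$ with $|A|\ge|B|$ and degrees between 1 and $q$.
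- Each side has at most $q$ labels. Each edge $e$ has a map $\pi_e$ from left labels to right labels, and is satisfied if $\pi_e$ maps its left label to its right label.
- In a YES instance, some labeling satisfies all edges. In a NO instance, every labeling satisfies at most a fraction $\gamma$.

Set $C_1=4000^2$ and $\gamma=1/(16C_1)$. Put $\delta_0=1/(16C_1q)$ and $\delta=\delta_0/(q+2)$.

*The arm system.* Let $m=|A|+|B|$. There is one arm for each vertex-label pair $(i,\alpha)$. There is one coordinate for each vertex, and one for each pair consisting of an edge and a right label.

The vector $\tilde u_{(i,\alpha)}$ equals $e_i-\mathbf 1/m$ on the vertex coordinates. For each edge $e$ at $i$, it has entry $+1$ at $(e,\pi_e(\alpha))$ if $i\in A$, and entry $-1$ at $(e,\alpha)$ if $i\in B$. Let $u=\tilde u/(q+2)$. The numbers of arms and coordinates are at most $2q^2m$.

In a YES instance, the $m$ arms of a satisfying labeling sum to zero.

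*A NO instance is $(C_1m,\delta)$-spread.* Normalize $\|t\|_1=m$ and suppose $\|\sum_at_a\tilde u_a\|_1\le\delta_0m$. Let $\mu_i=\sum_\alpha t_{(i,\alpha)}$. Let $d_e$ be the $\ell_1$ norm of $\sum_at_a\tilde u_a$ on the coordinates of edge $e$. Then

$$\sum_i|\mu_i-1|+\sum_ed_e\le\delta_0m.$$

Call $i\in A$ *heavy* if some label $\alpha$ has $t_{(i,\alpha)}>1/C_1$, and give it such a label. Label each $j\in B$ randomly, so that label $\alpha'$ has probability at least

$$t_{(j,\alpha')}/\max\{1,\mu_j\}\ge t_{(j,\alpha')}-|\mu_j-1|.$$

An edge $e=(i,j)$ with $i$ heavy is then satisfied with probability at least $1/C_1-d_e-|\mu_j-1|$. If there are $k$ heavy vertices and the left degree is $d_A$, soundness gives

$$d_Ak/C_1-q\delta_0m\le\gamma d_Am.$$

Hence $k\le m/8$. The other left vertices carry mass at least $m/2-m/8-\delta_0m\ge m/4$, all of it on arms with $t_a\le1/C_1$. This is the spread property.

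*The reduction.* Apply Lemma 8 with $C_0=C_1/\delta^2$. Since $n\ge c\,T^{2\kappa/3}$, a horizon $T$ polynomial in the size of the Label Cover instance gives $n\ge2q^2m$. Taking disjoint copies of the instance, we may also assume $n\le4q^2m$. For large $T$ we then have $m\ge8\sqrt{2n+1}\ge1/\eta$. The resulting MDP has polynomial size.

Put $W=\sqrt{\ell mT}$, so that $\eta W\ge c_0T\varepsilon_*/(2q)$. Take $c=c_0/q$ in the theorem. In a YES instance, Lemma 7 shows that the assumed agent has $\mathbb E\mathcal L\le12\eta W$. In a NO instance where (11) holds, Lemma 6 gives $\mathbb E\mathcal L\ge20\eta W$.

Since $0\le\mathcal L\le T$ and $\eta W\ge1$, polynomially many simulated runs distinguish these cases with error at most $1/20$. The total error probability is below $1/3$. ∎

### C.3 PROVING LEMMAS 6, 7 AND 8

**Proof of Lemma 6.** Let $t_a$ be the number of stays at arm $a$, and let $S_a$ be the sum of the signs at those stays. Let $N$ and $N'$ count the move and patch actions. By (11),

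$$\mathcal L\ge N+\eta N'+\frac\eta2\Big(\Big\|\sum_at_au_a\Big\|_1+\|S\|_1-N'\Big).\tag{12}$$

*Extracting a martingale.* Put $\chi(a,\omega)=\ell\omega e_a$. Let $Q\in\mathbb R^n$ start at zero and change only at stays. At a stay from $s=(a,\omega)$ to $s'$, its increment is $\omega e_a+\chi(s')-\chi(s)$.

Coordinate $a$ thus changes by $\omega$ with probability $1-1/(2\ell)$, and by $(1-2\ell)\omega$ otherwise. This increment has mean zero, variance $2\ell-1\ge\ell$, and absolute value at most $2\ell$.

If $R$ moves succeed, telescoping $\chi$ gives $\|Q-S\|_1\le2\ell(R+1)$. Also $\mathbb ER=\mathbb EN/D$ and $\eta\ell/D=1/2$. Since $N+N'=T-\|t\|_1$, inequality (12) yields

$$\mathbb E\mathcal L\ge\frac\eta2\,\mathbb E\Big[T-\|t\|_1+\Big\|\sum_at_au_a\Big\|_1+\|Q\|_1\Big]-\eta\ell.\tag{13}$$

*Adaptive stopping cannot make $Q$ small.* Let $t_0=\lceil T/P\rceil\in[\ell,2T/P]$ and $\nu=\sqrt{\ell t_0}\ge\ell$. Define the convex function

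$$\phi(y)=\begin{cases}y^2/(6\nu),&|y|\le3\nu,\\ |y|-3\nu/2,&|y|>3\nu.\end{cases}$$

After $j$ stays at arm $a$, put $F=(1+\min\{j,t_0\}/t_0)\,\phi(Q_a)$. Then $F$ is a submartingale that starts at zero, and $F\le2|Q_a|$.

At a stay with $j<t_0$, let $Q_a'$ be the next value of $Q_a$. The conditional drift of $F$ is at least

$$\big(\mathbb E\phi(Q'_a)-\phi(Q_a)\big)+\phi(Q_a)/t_0.$$

If $|Q_a|\le\nu$, the increment stays in the quadratic region, so the first term is at least $\ell/(6\nu)$. Otherwise the second term is at least $\nu/(6t_0)=\ell/(6\nu)$. Consequently

$$\mathbb E|Q_a|\ge\frac1{12}\sqrt{\frac\ell{t_0}}\ \mathbb E\min\{t_a,t_0\}\ge\theta\,\mathbb E\min\{t_a,t_0\},\qquad\theta:=\frac1{17}\sqrt{\frac{\ell P}T}\le\delta.$$

*Conclusion.* On every path, the spread property gives

$$\Big\|\sum_at_au_a\Big\|_1+\theta\sum_a\min\{t_a,t_0\}\ge\theta\|t\|_1/4.$$

So the expectation in (13) is at least $\theta T/4$, and $\mathbb E\mathcal L\ge\eta(\sqrt{\ell PT}/136-\ell)$. Finally, $\ell\le\sqrt{\ell PT}/P\le\sqrt{\ell PT}/500$. ∎

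**Proof of Lemma 7.** Let $W=\sqrt{\ell mT}$, so that $\ell m\le W\le T/6$. Visit the $m$ arms in turn, and stay $t_1=\lfloor(T-6W)/m\rfloor$ steps at each. Then cancel the signed sums $S$ with $\|S\|_1$ patches. At that point the total signal is zero. Patch by $0$ for any remaining time.

Consider this plan without truncating it at $T$. Let $N$ count its moves, and put $X=N+\|S\|_1$. Then

$$\mathbb EN\le mD=2\eta\ell m\le2\eta W.$$

Signs $j$ steps apart have correlation $(1-1/\ell)^j$, so $\mathbb ES_a^2\le2\ell T/m$. The journey times and the variables $|S_a|$ are independent. Hence

$$\mathbb EX\le2W,\qquad\operatorname{Var}X\le2\ell T+mD^2\le3W^2/m.$$

The plan overruns the horizon by at most $(X-6W)_+$ steps. Using $(z-4W)_+\le z^2/(16W)$, the expected overrun is at most $W/m\le\eta W$.

Each signal has $\ell_1$ norm at most 1, so the overrun bounds $\|\Sigma\|_1$ at time $T$. At most $T-mt_1\le7W$ patches occur by time $T$. Altogether, $\mathbb E\mathcal L\le(2+1+7)\eta W$. ∎

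**Proof of Lemma 8.** Put $K'=K/2048$ and $\tau'=\tau/(2C_0)$. Since $\ell n\le2Drb^{3/2}$, the first two requirements follow from

$$b\,2^{r-1}\le K',\qquad rb^{3/2}\le\tau'.\tag{14}$$

Up to absolute constants, $\eta\sqrt{\ell n/T}$ equals $(r\sqrt b/\tau)^{1/2}$.

If $K'\le\tau'^{2/3}$, take $r=1$ and $b=\lfloor K'\rfloor$. Then (14) holds, $n$ is of order $K$, and $(r\sqrt b/\tau)^{1/2}$ is of order $K^{1/4}/\sqrt\tau$.

Otherwise take

$$r=\big\lfloor\min\{\tau',\ 1+\log_2(K'\tau'^{-2/3})\}\big\rfloor,\qquad b=\big\lfloor(\tau'/r)^{2/3}\big\rfloor.$$

Then (14) holds and $rb\ge\tau'^{2/3}/2$. Up to constants depending on $C_0$, the quantity $(r\sqrt b/\tau)^{1/2}$ equals $(r/\tau)^{1/3}$, and $r$ is at least $\min\{\tau,\log(2+K\tau^{-2/3})\}$. In both cases the last two requirements follow. ∎
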